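\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The DFR property for random sums and for randomly stopped counting processes with batch arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bad\'{\i}a and Sang\"uesa gave conditions under which the number of events of a counting process before an independent time with decreasing failure rate (DFR) is discrete DFR. We ask whether this survives when the events are replaced by batches whose sizes are i.i.d.\ and independent of everything else. It does if the failure rate of the batch size decreases on $\{1,2,\dots\}$. For renewal processes with positive interarrival times, this condition is also necessary for all DFR times to be preserved. The answer comes from a closure theorem: the sum of an independent DFR number of i.i.d.\ DFR terms is DFR. This contains the results of Esary, Marshall and Proschan (exponential terms) and of Shanthikumar (a geometric number of terms). We also show that the stationary sojourn time in a stable FIFO GI/GI/1 queue with DFR service times is DFR, and that a subordinator preserves the DFR property exactly when its L\'evy tail is log-convex.
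\end{abstract}

\section{Introduction}

The class of distributions with decreasing failure rate (DFR) is closed under mixtures but not under convolutions: the sum of two independent exponential variables has an increasing failure rate. A random sum
\[
Z=Y_1+\dots+Y_K
\]
is a mixture of convolutions, so the two effects compete, and it is not clear which one prevails.

We were led to this problem by the work of Bad\'{\i}a and Sang\"uesa \cite{BS12}. They consider a counting process $\{N(t):t\ge0\}$ and an independent DFR time $T$, and prove that $N(T)$ is discrete DFR when the interarrival times, given the past, are associated and stochastically decreasing. Renewal processes were treated earlier in \cite{BS08}, and related results appear in \cite{BScond,BS17}. The framework of \cite{BS12} allows interarrival times to vanish, so that several events can occur together. It is then natural to ask: \emph{if the events arrive in batches, for which batch size distributions is the DFR property still preserved?} The conditions of \cite{BS12,BScond} do not decide this even for Poisson batches (Remark \ref{renot}). The total count at time $T$ is a random sum with $K=N(T)$, and all we know about $K$ is that it is discrete DFR.

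Two classical results give the DFR property of a random sum, and in each of them one ingredient is memoryless. Esary, Marshall and Proschan \cite{EMP} proved it for exponential terms and a DFR number of terms. Shanthikumar \cite{Sh} proved it for DFR terms and a geometric number of terms; Yu \cite{Yu} later gave a short proof based on the method of de Bruijn and Erd\H{o}s \cite{dBE}. By mixing, Shanthikumar's theorem extends to mixed geometric $K$, but a discrete DFR law need not be mixed geometric. For wider classes of random sums, Cai and Kalashnikov \cite{CK} obtained the weaker new worse than used property. We have not found in the literature the case in which both ingredients are arbitrary DFR variables.

Theorem \ref{temain} settles that case, for discrete and for continuous terms. It also shows that log-convexity of the probabilities on $\{1,2,\dots\}$ is preserved, which contains results of de Bruijn and Erd\H{o}s \cite{dBE} (geometric $K$) and of Davenport and P\'olya \cite{DP} (geometric terms). Corollary \ref{cobatch} answers the question about batches.

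In Section 4 we turn to queues. For the GI/GI/1 queue with DFR service times, Shanthikumar \cite{Sh}, using work of Szekli \cite{Sz}, proved that the stationary \emph{waiting} time is DFR. From this it is deduced in \cite[Corollary 4.2]{BS12} that the number of \emph{waiting} customers is discrete DFR when the interarrival times are new worse than used in expectation. The argument does not reach the number of customers in the system, because the sojourn time is a convolution \cite[Remark 4.2]{BS12}. Weaker ageing properties of convolutions of this kind are studied in \cite{WC}. We prove that the sojourn time is nevertheless DFR (Theorem \ref{tesoj}), and obtain the missing conclusion in Corollary \ref{conumber}. Corollary \ref{cobq} deals with queues with batch arrivals. Section 5 treats a shock model and subordinators.

We begin by collecting definitions and known facts in Section 2.

\section{Preliminaries}

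We write $\N=\{0,1,\dots\}$ and use `increasing' and `decreasing' in the weak sense. A sequence $(u_n)_{n\ge0}$ is \emph{log-convex} if it is nonnegative and $u_{n+1}^2\le u_nu_{n+2}$ for all $n$. It is \emph{strictly} log-convex if all these inequalities are strict. The zero function on a half-line is counted as log-convex.

\begin{rem}\label{refacts} The following elementary facts will be used freely.
\begin{enumerate}
\item A nonnegative sequence is log-convex if and only if
\[p^2u_n+2pq\,u_{n+1}+q^2u_{n+2}\ge0\quad\hbox{for all $n$ and all real $p,q$.}\]
Hence log-convexity is preserved by shifts, sums, mixtures and limits. Adding $\varepsilon/(n+1)$, with $\varepsilon>0$, makes it strict.
\item A log-convex sequence either vanishes for all $n\ge1$, or is positive with increasing ratios $u_{n+1}/u_n$.
\item A nonnegative, decreasing, right-continuous function $\phi$ on a half-line is log-convex if $\phi((s+t)/2)^2\le\phi(s)\phi(t)$ for all $s,t$. In particular, it is log-convex if, outside a countable set, it is a pointwise limit of log-convex functions.
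\end{enumerate}
\end{rem}

\begin{defn} Let $Z$ be a nonnegative, possibly defective, random variable.
\begin{enumerate}
\item $Z$ is \emph{DFR} if $P(Z>t)$ is log-convex on $[0,\infty)$.
\item An integer-valued $Z$ is \emph{discrete DFR} (d-DFR) if $(P(Z\ge n))_{n\ge0}$ is log-convex.
\item An integer-valued $Z$ belongs to the class $\D$ if $(P(Z>n))_{n\ge0}$ is log-convex.
\end{enumerate}
\end{defn}

The second definition is the one used in \cite{BS12}. The third says that the failure rate $P(Z=n)/P(Z\ge n)$ decreases on $\{1,2,\dots\}$, with no restriction on the mass at $0$. It is the usual meaning of DFR for positive integer variables, such as batch sizes. The two notions are related by
\begin{equation}\label{eqclass}
\begin{split}
Z\hbox{ is d-DFR}&\iff Z+1\in\D\\
&\iff Z\in\D\hbox{ and }P(Z\ge1)^2\le P(Z\ge2).
\end{split}
\end{equation}

We write $X\le_{ST}Y$ if $P(X>t)\le P(Y>t)$ for all $t$, and $X=_{ST}Y$ for equality in law. A nonnegative variable $A$ with finite positive mean is \emph{new worse than used in expectation} (NWUE) if $A\le_{ST}A_e$, where $P(A_e>t)=\int_t^\infty P(A>s)\,ds/E[A]$.

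A counting process is given by $N(t)=\sup\{n\ge0:X_1+\dots+X_n\le t\}$, where the interarrival times $X_n$ are nonnegative and not degenerate at $0$. We need the following result.

\begin{theorem}[{\cite[Theorem 3.1 and Corollary 3.1]{BS12}}]\label{teBS}
Let $T$ be a DFR time independent of the process, with $P(T=0)P(X_1=0)=0$. Suppose that, for each $n\ge0$ and conditionally on almost every value of $(X_1,\dots,X_n)$, the pair $(X_{n+1},X_{n+2})$ is associated and $X_{n+2}\le_{ST}X_{n+1}$. Then $N(T)$ is d-DFR. In particular, this holds if the $X_n$ are independent and stochastically decreasing.
\end{theorem}

The next lemma is a variant of the renewal case of Theorem \ref{teBS}, and its proof is taken from \cite{BS12}.

\begin{lemma}\label{lewalk}
Let $\phi$ be bounded and log-convex on $\N$ or on $[0,\infty)$. Let $\eta_0,\eta_1,\dots$ be independent variables with values in the domain of $\phi$, with $\eta_1,\eta_2,\dots$ identically distributed. Then $(E[\phi(\eta_0+\dots+\eta_n)])_{n\ge0}$ is log-convex.
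\end{lemma}

{\bf Proof:} Since $\phi(s+a)\phi(s+a')\le\phi(s)\phi(s+a+a')$, we have
\[(E[\phi(s+\eta_{n+1})])^2\le\phi(s)\,E[\phi(s+\eta_{n+1}+\eta_{n+2})].\]
Take square roots, integrate $s$ with respect to the law of $\eta_0+\dots+\eta_n$, and apply the Cauchy--Schwarz inequality. $\quad\Box$

\medskip
We will work on the integers and pass to the half-line by means of the following lemma.

\begin{lemma}\label{ledisc} Let $j$ range over $\N$.
\begin{description}
\item{a)} If $Y$ is DFR, then $\lfloor2^jY\rfloor$ is d-DFR.
\item{b)} If $Z_j\in\D$ and $2^{-j}Z_j\uparrow Z$ almost surely, then $Z$ is DFR.
\end{description}
\end{lemma}

{\bf Proof:} A DFR law has no atoms in $(0,\infty)$. Thus $P(\lfloor2^jY\rfloor\ge n)$ is obtained from the log-convex sequence $P(Y>n2^{-j})$ by raising its first term to $1$. This gives a). In b), $P(Z_j>2^jt)\uparrow P(Z>t)$ for every $t$. Hence the midpoint inequality of Remark \ref{refacts} holds for dyadic $s,t\ge0$, and by right continuity for all $s,t\ge0$. $\quad\Box$

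\section{DFR property under random summation and batch arrivals}

Let $u=(u_t)_{t\ge0}$ be a positive log-convex sequence, and put
\[\delta_t=u_{t+2}-u_{t+1}^2/u_t\ge0.\]
We attach to $u$ a sequence $b=(b_a)_{a\ge1}$ in one of two ways.
\begin{description}
\item{Type I:} $u$ is decreasing, $u_0=1$, and $b_a=u_{a-1}-u_a$.
\item{Type II:} $b_a=u_{a-1}$.
\end{description}
Pairs $(u,b)$ of type I will serve for survival functions, and those of type II for probability mass functions.

We consider arrays $G(t,m)$ indexed by $\N^2$, and the commuting shifts
\[\tau G(t,m)=G(t+1,m),\qquad \theta G(t,m)=G(t,m+1).\]
Real numbers act on arrays by multiplication. By Remark \ref{refacts},
\begin{equation}\label{eqsq}
(p+q\theta)^2G(t,m)\ge0\quad\hbox{for all real $p,q$, if $G(t,\cdot)$ is log-convex.}
\end{equation}
Our basic lemma describes the effect of adding one term to a sum.

\begin{lemma}\label{lekey}
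Let $(u,b)$ be of type I or II. Let $(f_m)_{m\ge0}$ be log-convex, and let $H$ be an array such that $H(y,\cdot)$ is log-convex for every $y$. Define
\begin{equation}\label{eqG}
G(y,m)=f_mu_y+\sum_{a=1}^y b_aH(y-a,m).
\end{equation}
Given real numbers $x>0$, $\alpha$ and $z$, put
\[D=\alpha(\theta-z),\qquad Q=\tau-x+D,\qquad R=\tau-x+2D.\]
Fix $(t,m)$ and assume that
\begin{description}
\item{a)} $Q^2H(y,m)\ge0$ for $0\le y<t$;
\item{b)} $RH(t,m)\ge0$;
\item{c)} $RG(t,m)=0$.
\end{description}
Then $Q^2G(t,m)\ge r_m$, where $r_m=\delta_t(f_m-H(0,m))$ for type I and $r_m=\delta_tf_m$ for type II.
\end{lemma}

{\bf Proof:} We first split off a geometric part. Let $\gamma=u_{t+1}/u_t$ and $\lambda=u_t\gamma^{-t}$, so that
\[u_t=\lambda\gamma^t,\qquad u_{t+1}=\lambda\gamma^{t+1},\qquad u_{t+2}=\lambda\gamma^{t+2}+\delta_t.\]
Let $\mu=\lambda(1-\gamma)$ for type I and $\mu=\lambda$ for type II. In both cases $\mu\ge0$. Put $c_a=b_a-\mu\gamma^{a-1}$. Then $c_{t+1}=0$, while $c_{t+2}=-\delta_t$ for type I and $c_{t+2}=0$ for type II.

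We have $b_{a+1}\le\gamma b_a$ for $1\le a\le t$. For type II this holds because the ratios $\gamma_a=u_{a+1}/u_a$ increase. For type I, for the same reason,
\[b_{a+1}=u_a(1-\gamma_a)\le u_a(1-\gamma_{a-1})=\gamma_{a-1}b_a\le\gamma b_a.\]
Therefore $c_{a+1}\le\gamma c_a$ for $1\le a\le t$. Since $c_{t+1}=0$, it follows that
\begin{equation}\label{eqc}
0\le c_a\le\gamma^{a-j}c_j,\qquad 1\le j\le a\le t.
\end{equation}

Define the array
\[J(y,k)=f_k\lambda\gamma^y+\mu\sum_{a=1}^y\gamma^{a-1}H(y-a,k).\]
Each $J(y,\cdot)$ is log-convex, and
\begin{equation}\label{eqJ}
(\tau-\gamma)J=\mu H.
\end{equation}
For $y\in\{t,t+1,t+2\}$ and every $k$, the values found above give
\[G(y,k)=J(y,k)+\sum_{a=1}^tc_aH(y-a,k)+r_k\mathbf{1}_{\{y=t+2\}}.\]
Write $w_y=Q^2H(y,m)$ and $\rho_y=RH(y,m)$. As polynomials in $\tau$, the operator $R$ has degree one and $Q^2$ is monic of degree two. Hence
\begin{align}
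Q^2G(t,m)&=Q^2J(t,m)+\sum_{a=1}^tc_aw_{t-a}+r_m,\label{eqQ}\\
0=RG(t,m)&=RJ(t,m)+\sum_{a=1}^tc_a\rho_{t-a}.\label{eqR}
\end{align}

\emph{Case $x\le\gamma$.} We use the identity
\[Q^2=(\gamma-x+D)^2+(R+\gamma-x)(\tau-\gamma).\]
Together with (\ref{eqJ}), it gives
\[Q^2J(t,m)=(\gamma-x+D)^2J(t,m)+\mu\rho_t+\mu(\gamma-x)H(t,m).\]
This is nonnegative by (\ref{eqsq}) and b). The sum in (\ref{eqQ}) is nonnegative by a) and (\ref{eqc}), and the conclusion follows.

\emph{Case $x>\gamma$.} Now we use the identity
\begin{equation}\label{eqid}
Q^2=(\tau-x)R+D^2.
\end{equation}
It implies $Q^2+(x-\gamma)R=R(\tau-\gamma)+D^2$. Adding $x-\gamma$ times (\ref{eqR}) to (\ref{eqQ}) and using (\ref{eqJ}), we obtain
\begin{equation}\label{eqsum}
Q^2G(t,m)-r_m=\mu\rho_t+D^2J(t,m)+\sum_{a=1}^tc_a\bigl(w_{t-a}+(x-\gamma)\rho_{t-a}\bigr).
\end{equation}
The first two terms on the right are nonnegative, by b) and (\ref{eqsq}). To bound the last one, apply (\ref{eqid}) to $H$. By (\ref{eqsq}), this gives $\rho_{y+1}-x\rho_y\le w_y$. Starting from $\rho_t\ge0$ and iterating backwards,
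\[\rho_{t-a}\ge-\sum_{j=1}^ax^{j-a-1}w_{t-j},\qquad 1\le a\le t.\]
Consequently, by a) and (\ref{eqc}),
\begin{align*}
\sum_{a=1}^tc_a\rho_{t-a}&\ge-\sum_{j=1}^tw_{t-j}\sum_{a=j}^tc_ax^{j-a-1}\\
&\ge-\sum_{j=1}^t\frac{c_jw_{t-j}}{x}\sum_{i=0}^\infty\Bigl(\frac\gamma x\Bigr)^i
=-\frac1{x-\gamma}\sum_{j=1}^tc_jw_{t-j}.
\end{align*}
Thus the sum in (\ref{eqsum}) is nonnegative too. $\quad\Box$

\medskip
We want to apply the lemma with $H=\theta G$. If we only used $\alpha=0$, condition b) would ask for a comparison between the failure rates of $G(\cdot,m)$ and $G(\cdot,m+1)$, which we do not have. We therefore prove a stronger inequality, containing a parameter $\alpha\ge0$. At the least favourable value of $\alpha$, condition b) holds automatically.

\begin{prop}\label{prmain}
Let $(u,b)$ be of type I or II. Let $(f_m)_{m\ge0}$ be log-convex and, for type I, decreasing. With $b_0=0$ and $*$ denoting convolution of sequences, put
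\[G(t,m)=\sum_{k=0}^tf_{m+k}\,(b^{*k}*u)_t.\]
Then, for all $t,m\in\N$, $\alpha\ge0$ and real $\sigma$,
\begin{equation}\label{eqinv}
(\tau+\alpha\theta-\sigma)^2G(t,m)\ge0.
\end{equation}
In particular, $(G(t,0))_{t\ge0}$ is log-convex.
\end{prop}

{\bf Proof:} Replacing $f_m$ by $f_m+\varepsilon/(m+1)$ and letting $\varepsilon\downarrow0$ at the end, we may assume that $f$ is positive and strictly log-convex. The coefficient of $f_m$ in $G(t,m)$ is $u_t>0$, so each $G(t,\cdot)$ is also positive and strictly log-convex. Separating the term $k=0$ shows that (\ref{eqG}) holds with $H=\theta G$.

We argue by induction on $t$. Assume that (\ref{eqinv}) holds, for all $m,\alpha,\sigma$, whenever the first argument is smaller than $t$. For $t=0$ this assumption is empty. Fix $m$ and let
\[x=\frac{G(t+1,m)}{G(t,m)},\qquad z=\frac{G(t,m+1)}{G(t,m)},\qquad Q_\alpha=\tau-x+\alpha(\theta-z).\]
Then
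\begin{equation}\label{eqzero}
(\tau-x)G(t,m)=(\theta-z)G(t,m)=0.
\end{equation}
It follows that $(Q_\alpha+s)^2G(t,m)=Q_\alpha^2G(t,m)+s^2G(t,m)$ for every real $s$. So it suffices to prove that $\psi(\alpha):=Q_\alpha^2G(t,m)$ is nonnegative for $\alpha\ge0$. We have
\[\psi(\alpha)=\psi(0)+2\alpha C+\alpha^2\Delta,\]
where, by (\ref{eqzero}),
\begin{align*}
C&=(\tau-x)(\theta-z)G(t,m)=(\tau-x)H(t,m),\\
\Delta&=(\theta-z)^2G(t,m)=(\theta-z)H(t,m).
\end{align*}
Strict log-convexity of $G(t,\cdot)$ gives $\Delta>0$. Thus the minimum of $\psi$ on $[0,\infty)$ is attained at $\alpha_0=\max(0,-C/\Delta)$.

We check the conditions of Lemma \ref{lekey} for $x$, $\alpha_0$ and $z$. Condition a) is the induction hypothesis at the points $(y,m+1)$, with $\sigma=x+\alpha_0z$. Condition b) holds because
\[RH(t,m)=C+2\alpha_0\Delta=|C|.\]
Condition c) follows from (\ref{eqzero}). Therefore $\psi(\alpha_0)\ge r_m$. Finally, $r_m\ge0$: this is clear for type II, and for type I we have $H(0,m)=f_{m+1}\le f_m$. This proves (\ref{eqinv}). The last assertion is the case $\alpha=0$. $\quad\Box$

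\begin{rem}
Comparing the coefficients of a renewal equation with their last ratio, inside an induction on $t$, is a device of Kaluza \cite{Ka} and of de Bruijn and Erd\H{o}s \cite{dBE}. Yu \cite{Yu} adapted it to survival functions. In those works $f$ is geometric, so $\theta$ acts as a scalar and the parameter $\alpha$ plays no role.
\end{rem}

We can now prove the closure theorem.

\begin{theorem}\label{temain}
Let $Y_1,Y_2,\dots$ be i.i.d.\ finite nonnegative random variables. Let $K$ be independent of them, with values in $\N\cup\{\infty\}$, and put $Z=\sum_{i=1}^KY_i$.
\begin{description}
\item{a)} If $K\in\D$ and $Y_1\in\D$, then $Z\in\D$. If moreover $K$ is d-DFR, then $Z$ is d-DFR.
\item{b)} If $K\in\D$ and $Y_1$ is DFR, then $Z$ is DFR.
\item{c)} If $Y_1$ takes values in $\{1,2,\dots\}$ and both $(P(K=n))_{n\ge1}$ and $(P(Y_1=n))_{n\ge1}$ are log-convex, then $(P(Z=n))_{n\ge1}$ is log-convex.
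\end{description}
\end{theorem}

{\bf Proof:} Write $\Sigma_k=Y_1+\dots+Y_k$. We leave aside the trivial cases $Y_1\equiv0$ and $Y_1\equiv1$.

a) Suppose first that $Y_1\ge1$. Then $u_t=P(Y_1>t)$ and $b_a=P(Y_1=a)$ form a pair of type I, and
\[(b^{*k}*u)_t=P(\Sigma_k\le t<\Sigma_{k+1}).\]
On the event on the right, $Z>t$ if and only if $K>k$. Hence, for $f_m=P(K>m)$, the array of Proposition \ref{prmain} satisfies $G(t,0)=P(Z>t)$. So $Z\in\D$. Since $P(Z\ge1)=P(K\ge1)$ and $P(Z\ge2)\ge P(K\ge2)$, the second assertion follows from (\ref{eqclass}).

In general, let $\kappa_1<\kappa_2<\cdots$ be the indices of the nonzero terms, and let $\kappa_0=0$. These indices form a random walk. The variables $Y_{\kappa_i}$, $i\ge1$, are i.i.d.\ and independent of the indices and of $K$. Their law is that of $Y_1$ given $Y_1>0$, which is in $\D$. Moreover, $Z$ is the sum of the first $K'$ of them, where $K'=\#\{i\ge1:\kappa_i\le K\}$. We have
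\[P(K'>n)=P(K>\kappa_{n+1}-1),\qquad P(K'\ge n)=P(K\ge\kappa_n).\]
By Lemma \ref{lewalk}, $K'\in\D$, and $K'$ is d-DFR if $K$ is. The case already proved now applies.

b) By a) and Lemma \ref{ledisc} a), $Z_j=\sum_{i=1}^K\lfloor2^jY_i\rfloor$ belongs to $\D$. Since $2^{-j}Z_j\uparrow Z$, Lemma \ref{ledisc} b) gives the result.

c) The sequences $u_t=P(Y_1=t+1)$ and $b_a=P(Y_1=a)$ form a pair of type II, and $(b^{*k}*u)_t=P(\Sigma_{k+1}=t+1)$. Apply Proposition \ref{prmain} with $f_m=P(K=m+1)$, for which $G(t,0)=P(Z=t+1)$. $\quad\Box$

\begin{rem}\label{reseries}
Neither hypothesis in the first assertion of a) can be weakened, as the cases $K\equiv1$ and $Y_1\equiv1$ show. Also, the proof of c) uses no normalization. Thus, if two formal power series without constant term have log-convex coefficients from degree one on, so does their composition.
\end{rem}

The question in the Introduction has the following answer.

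\begin{cor}\label{cobatch}
Let a counting process $\{N(t):t\ge0\}$, a random time $T$ and an i.i.d.\ sequence of batch sizes $Y_i\in\{1,2,\dots\}$ be independent. Put $M(t)=\sum_{i=1}^{N(t)}Y_i$.
\begin{description}
\item{a)} If $N(T)$ is d-DFR and $Y_1\in\D$, then $M(T)$ is d-DFR. This applies, in particular, under the assumptions of Theorem \ref{teBS}.
\item{b)} Let $N$ be a renewal process with $P(X_1>0)=1$. Then $M(T)$ is d-DFR for every DFR time $T$ if and only if $Y_1\in\D$.
\end{description}
\end{cor}

{\bf Proof:} Part a) and the sufficiency in b) follow from Theorems \ref{temain} a) and \ref{teBS}. For the necessity, take $T$ exponential with rate $\lambda$. Then $P(N(T)\ge n)=p^n$, where $p=E[e^{-\lambda X_1}]\to0$ as $\lambda\to\infty$. Since
\[0\le P(M(T)>n)-pP(Y_1>n)\le p^2,\]
the sequence $P(Y_1>n)$ is the limit of the log-convex sequences $P(M(T)>n)/p$. $\quad\Box$

\begin{rem}\label{renot}
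The process $M$ is itself a counting process, but Theorem \ref{teBS} need not apply to it. Let $N$ be a Poisson process, and let the failure rate of $Y_1$ be $1/2$ at $1$ and $1/4$ afterwards. Suppose that the past shows the latest event to be the second of its batch. The next interarrival time is then positive with probability $1/4$, and the following one with probability $\frac14\cdot\frac12+\frac34\cdot\frac14=\frac5{16}$. So the stochastic decrease required in Theorem \ref{teBS}, and in \cite[Proposition 3.4]{BScond}, fails.
\end{rem}

\section{Applications to single-server queues}

Consider a FIFO GI/GI/1 queue. The interarrival times $A_i$ and the service times $B_i$ are independent i.i.d.\ sequences, with $E[B_1]<E[A_1]<\infty$. The stationary sojourn time (waiting plus service) has the law of $V=\lim_nV_n$, where
\begin{equation}\label{eqV}
V_n=\max_{1\le k\le n}\Bigl(B_1+\sum_{i=2}^k(B_i-A_i)\Bigr),\qquad n\ge1.
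\end{equation}
With $V_0=0$ we have
\begin{equation}\label{eqLind}
V_n=_{ST}B+(V_{n-1}-A)^+,
\end{equation}
where $A=_{ST}A_1$, $B=_{ST}B_1$ and $V_{n-1}$ are independent. For the next result we use Lemma \ref{lekey} directly. This time condition b) will come from the fact that subtracting $A$ shifts a survival function towards smaller failure rates.

\begin{theorem}\label{tesoj}
In a stable FIFO GI/GI/1 queue with DFR service times, the stationary sojourn time is DFR.
\end{theorem}

{\bf Proof:} We first show that the limit $V$ of (\ref{eqV}) belongs to $\D$ whenever $A$ takes values in $\N$, $B\ge1$ and $B\in\D$. No stability condition is needed for this. Put $u_t=P(B>t)$ and $b_a=P(B=a)$.

\emph{Step 1: a truncated equation.} Fix an integer $\ell\ge2$. For $0\le p<1$, consider the system
\begin{equation}\label{eqtrunc}
\begin{split}
v(t)&=u_t+\sum_{a=1}^tb_aH(t-a),\qquad0\le t\le\ell,\\
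H(y)&=p\,E[v(\min(y+A,\ell))],\qquad y\ge0.
\end{split}
\end{equation}
The right-hand side of the first line is $E[H(t-B)]$, if we set $H=1$ on the negative integers. It therefore defines a map of the set of decreasing vectors in $[0,1]^{\ell+1}$ into itself. This map is a contraction with constant $p$ in the maximum norm. Its fixed point $v=v_{p,\ell}$ satisfies $v(t)\ge u_t$ and depends continuously on $p$ and on $u_1,\dots,u_\ell$.

We claim that $v_{p,\ell}$ is log-convex on $\{0,\dots,\ell\}$. By continuity we may replace $u_t$ by $(1-\varepsilon)u_t+\varepsilon/(t+1)$. So we assume that $(u,b)$ is of type I with $\delta_t>0$ for all $t$. Let $I$ be the set of $p\in[0,1)$ for which the claim holds. It is closed in $[0,1)$, and it contains $0$.

Let $p\in I$, and extend $v=v_{p,\ell}$ by $v(y)=v(\ell)$ for $y>\ell$. As $v$ is decreasing, the extension is log-convex, and hence so is $H$. Fix $t\le\ell-2$ and put $x=v(t+1)/v(t)$. Then $v(y+1)\ge xv(y)$ for all $y\ge t$, and so $H(t+1)\ge xH(t)$. Thus the three conditions of Lemma \ref{lekey} hold with $\alpha=0$, $f\equiv1$ and arrays that do not depend on $m$. The lemma gives
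\[v(t+2)-\frac{v(t+1)^2}{v(t)}\ge\delta_t(1-H(0))\ge\delta_t(1-p)>0.\]
These finitely many strict inequalities persist in a neighbourhood of $p$, so $I$ is open in $[0,1)$. Hence $I=[0,1)$, as claimed.

\emph{Step 2: removing the truncation.} By dominated convergence, any pointwise subsequential limit of $v_{p,\ell}$, as $\ell\to\infty$, is a bounded log-convex solution of
\[v(t)=u_t+p\sum_{a=1}^tb_aE[v(t-a+A)],\qquad t\ge0.\]
Since $p<1$, this equation has only one bounded solution. By (\ref{eqLind}), that solution is
\[v_p(t)=\sum_{n\ge1}(1-p)p^{n-1}P(V_n>t).\]
As $p\uparrow1$, $v_p(t)\to P(V>t)$. Therefore $V\in\D$.

\emph{Step 3: the general case.} Let $V^{(j)}$ be the limit of (\ref{eqV}) for the service times $\lfloor2^jB_i\rfloor+1$ and the interarrival times $\lceil2^jA_i\rceil+1$. These service times belong to $\D$, by Lemma \ref{ledisc} a) and (\ref{eqclass}). Hence $V^{(j)}\in\D$, and also $V^{(j)}-1\in\D$. Now
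\[2^{-j}(V^{(j)}-1)=2^{-j}\sup_{k\ge1}\Bigl(\lfloor2^jB_1\rfloor+\sum_{i=2}^k\bigl(\lfloor2^jB_i\rfloor-\lceil2^jA_i\rceil\bigr)\Bigr)\uparrow V,\]
and Lemma \ref{ledisc} b) completes the proof. $\quad\Box$

\begin{rem}
The stationary waiting time $W$ satisfies $P(W>t)=P(V>t+A)$, which is a mixture of shifts of the survival function of $V$. Theorem \ref{tesoj} therefore contains Shanthikumar's result \cite{Sh} that $W$ is DFR when the service times are DFR.
\end{rem}

Part a) of the next corollary shows that the two inequalities left in doubt in \cite[Remark 4.2]{BS12} do hold under the assumptions made there.

\begin{cor}\label{conumber}
Consider a stable FIFO GI/GI/1 queue with DFR service times.
\begin{description}
\item{a)} If the interarrival times are NWUE, the time-stationary number $L$ of customers in the system is d-DFR.
\item{b)} For any interarrival distribution, the stationary number $L^a$ of customers found in the system by an arriving customer is d-DFR.
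\end{description}
\end{cor}

{\bf Proof:} By the distributional Little's law (\cite{HN}; see \cite[Remark 4.2]{BS12}), $L=_{ST}N(V)$. Here $N$ is independent of $V$ and has independent interarrival times, with $X_1=_{ST}A_e$ and $X_n=_{ST}A$ for $n\ge2$. We have $P(X_1=0)=0$, and the NWUE assumption says that $X_2\le_{ST}X_1$. Theorems \ref{tesoj} and \ref{teBS} give a).

An arriving customer finds at least $n\ge1$ others exactly when its $n$th predecessor is still present. The sojourn time of that predecessor is independent of the later interarrival times. Thus $P(L^a\ge n)=E[\phi(A_1+\dots+A_n)]$ for $n\ge1$, where $\phi(t)=P(V>t)$. Since $P(L^a\ge0)=1\ge\phi(0)$, part b) follows from Lemma \ref{lewalk}. $\quad\Box$

\medskip
Suppose now that each arrival brings a batch of customers, who are served one at a time. The batch sizes $Y_i\ge1$ are i.i.d.\ and independent of the interarrival and service times, and $\varrho=E[Y_1]E[B_1]/E[A_1]<1$.

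\begin{cor}\label{cobq}
In this queue with batch arrivals, assume that $B_1$ is DFR and $Y_1\in\D$.
\begin{description}
\item{a)} The stationary time from the arrival of a batch to the departure of its last member is DFR.
\item{b)} If the batches arrive according to a Poisson process, the time-stationary number $L$ of customers in the system has log-convex probabilities $(P(L=n))_{n\ge0}$. In particular, $L$ is d-DFR.
\end{description}
\end{cor}

{\bf Proof:} The total service time of a batch is DFR by Theorem \ref{temain} b). Regarding each batch as a single customer, we obtain a) from Theorem \ref{tesoj}.

For b), let $U$ be the number of customers arriving during one service. It is d-DFR by Corollary \ref{cobatch}. Put $k_n=P(U>n)$ and $k(s)=\sum_{n\ge0}k_ns^n$. The Pollaczek--Khinchine formula for batch arrivals (see \cite{CT}) reads
\[E[s^L]=\frac{(1-\varrho)(1-s)E[s^U]}{E[s^U]-s}=(1-\varrho)\Bigl(1+\frac{s\,k(s)}{1-k(s)}\Bigr).\]
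Let $g(s)=\sum_{n\ge1}g_ns^n$, with $g_n=k_n/(1-k_0)$, and write $g(s)/(1-g(s))=\sum_{n\ge1}e_ns^n$. Then the probabilities $P(L=n)$, $n\ge0$, are proportional to
\[1-k_0,\quad k_0,\quad e_1,\quad e_2,\quad\dots.\]
The sequence $(e_n)_{n\ge1}$ is log-convex, by \cite{dBE} or by Remark \ref{reseries}. Since $e_1=g_1$ and $e_2=g_2+g_1^2$, the two remaining inequalities, $k_0^2\le(1-k_0)e_1$ and $e_1^2\le k_0e_2$, reduce to $k_0^2\le k_1$ and $k_1^2\le k_0k_2$. Both hold because $U$ is d-DFR. Finally, $P(L\ge n)$ is a sum of shifts of $P(L=n)$, so it is log-convex as well. $\quad\Box$

\section{Examples with continuous summands}

We end with two uses of Theorem \ref{temain} b). The first concerns the cumulative damage model with a random threshold. In \cite{EMP} the shocks form a Poisson process, whereas here they may form any renewal process with DFR interarrival times.

\begin{cor}
Suppose that the times $Y_1,Y_2,\dots$ between the shocks to a device are i.i.d.\ and DFR. The $n$th shock causes damage $X_n$, and the device fails when the total damage exceeds a threshold $T$. Assume that $(X_n)_{n\ge1}$ and $T$ satisfy the hypotheses of Theorem \ref{teBS}, and that they are jointly independent of the shock times. Then the lifetime of the device is DFR.
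\end{cor}

{\bf Proof:} Let $N$ be the counting process with interarrival times $X_n$. The fatal shock has index $K=N(T)+1$, which belongs to $\D$ by Theorem \ref{teBS} and (\ref{eqclass}). The lifetime is $\sum_{i=1}^KY_i$, so Theorem \ref{temain} b) applies. $\quad\Box$

\medskip
The second is a continuous counterpart of Corollary \ref{cobatch} b). Let $\{\xi(t):t\ge0\}$ be a subordinator without killing, with drift $d\ge0$ and L\'evy measure $\nu$. Put $\overline\nu(x)=\nu((x,\infty))$. Then $E[e^{-s\xi(t)}]=e^{-t\Psi(s)}$, where
\[\Psi(s)=ds+s\int_0^\infty e^{-sx}\,\overline\nu(x)\,dx.\]

\begin{cor}
The variable $\xi(T)$ is DFR for every finite DFR time $T$ independent of $\xi$ if and only if $\overline\nu$ is log-convex on $(0,\infty)$.
\end{cor}

{\bf Proof:} We may assume that $\xi$ is not identically zero. Suppose that $\overline\nu$ is log-convex. For $\varepsilon>0$, the function
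\[\overline\nu_\varepsilon(x)=\overline\nu(x+\varepsilon)+\frac d\varepsilon\,e^{-x/\varepsilon},\qquad x\ge0,\]
is bounded and log-convex, and decreases to $0$. It is therefore the L\'evy tail of a compound Poisson process $\xi_\varepsilon$ with DFR jumps. The number of jumps up to time $T$ is d-DFR by Theorem \ref{teBS}, so $\xi_\varepsilon(T)$ is DFR by Theorem \ref{temain} b). The Laplace exponent of $\xi_\varepsilon$ is
\[\Psi_\varepsilon(s)=\frac{ds}{1+\varepsilon s}+s\int_0^\infty e^{-sx}\,\overline\nu(x+\varepsilon)\,dx,\]
which tends to $\Psi(s)$ as $\varepsilon\downarrow0$. Hence $E[e^{-T\Psi_\varepsilon(s)}]\to E[e^{-T\Psi(s)}]$, that is, $\xi_\varepsilon(T)$ converges in law to $\xi(T)$. By Remark \ref{refacts}, $\xi(T)$ is DFR.

Conversely, let $T_\lambda$ be exponential with rate $\lambda$, and suppose that the functions $\phi_\lambda(x)=\lambda P(\xi(T_\lambda)>x)$ are log-convex. As $\lambda\to\infty$,
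\[\int_0^\infty e^{-sx}\phi_\lambda(x)\,dx=\frac{\lambda\Psi(s)}{s(\lambda+\Psi(s))}\longrightarrow d+\int_0^\infty e^{-sx}\,\overline\nu(x)\,dx.\]
By the continuity theorem for Laplace transforms of measures, the integral of $\phi_\lambda$ over each compact subinterval of $(0,\infty)$ converges to that of $\overline\nu$. As the $\phi_\lambda$ are decreasing, $\phi_\lambda(x)\to\overline\nu(x)$ at every continuity point $x>0$ of $\overline\nu$. Remark \ref{refacts} shows that $\overline\nu$ is log-convex. $\quad\Box$

\end{document}
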